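# A Converse to the Invariance Principle for Finite-Rank Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning is usually justified by assuming a causal model and deducing that an invariant predictor is robust. We prove an implication in the opposite direction. Let the laws of the shifting features form any closed convex family with finite-dimensional span, such as the mixtures of finitely many environments, and allow randomized predictors. We show that invariance is minimax optimal for the 0–1 loss on every classification task over this family if and only if the family is generated by a *causal tree*. This is a finite sequence of mechanisms, each of which is either fixed or free to change arbitrarily given the past. Invariance may mean equal error across environments or, on binary anti-causal tasks, any of separation, sufficiency and independence. On finite feature spaces, every other family has a task that can be predicted robustly, yet on which all invariant representations are independent of the label. The reduced tree is unique and can be computed from the population laws of any environments that span the family. At fixed rank, nearly optimal invariance forces the family to be close to a tree. For the log loss, these three invariances are optimal on every binary anti-causal task only when nothing shifts.

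## 1 Introduction

Causal approaches to distribution shift rest on two implications: causal mechanisms are invariant, and invariant predictors are robust [3]. Existing guarantees are of two kinds. **Graph-based** results fix a causal graph and give conditions under which an invariant predictor is minimax optimal [12, 13, 16, 18]. **Structure-agnostic** results let the learner choose among several invariances. Behnam and Wang [2] take the three structures of Wang and Veitch [19] and propose to recognize the true one by *achievability*: its invariance can be met without raising the worst-case risk. Both kinds of result assume that a causal model generated the data.

Consider a balanced binary diagnosis from a scan. Each patient receives 0, 1 or 3 units of contrast. The scan is conclusive at 3 units and uninformative otherwise. Suppose first that a lottery gives half of the patients 3 units, and each hospital chooses freely between 0 and 1 for the rest. Reading conclusive scans and guessing on the others has error $1/4$ everywhere. This rule is invariant and optimal.

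Suppose instead that hospitals may use any protocol with mean dose 2 in each diagnosis group. The same rule still has error at most $1/4$. However, every representation that satisfies one of the three invariances is now independent of the diagnosis (Section 7). The first family of shifts comes from a sequence of mechanisms, and the second from a budget constraint. This leads to our question: **what does the achievability of invariance reveal about the shifts when no causal model is assumed?**

We answer it for all families of finite rank, on arbitrary measurable spaces and with randomized representations. We prove the following.

1. Invariance is achievable for the 0–1 loss on all binary anti-causal tasks exactly when the family is a causal tree. The same holds for equal error across environments, with any number of classes and either causal direction.
2. On finite spaces, every other family has a robustly predictable task on which invariant representations are useless.
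3. The converse is stable at fixed rank, uniformly over feature spaces.
4. The reduced tree is unique, and an algorithm recovers it from the laws of spanning environments, however close these laws are to one another.
5. For the log loss, achievability on all binary anti-causal tasks forces the family to be a single law.

The variables, their order, and the division into stable and shifting mechanisms are therefore conclusions of the theorem. The main step turns achievability into a condition on the supports of the environments, and this condition characterizes read-once Boolean formulas [8, 10].

## 2 Background

### 2.1 Measure Theory

Let $\mathcal W$ be a measurable space. We write $a(g)=\int g\,da$, and $\Delta(F)$ for the probability vectors on a finite set $F$. The distance between two laws is $\sup_B|a(B)-a'(B)|$. The distance between two families is the corresponding Hausdorff distance.

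**Definition 2.1 (Shift Family).** A *shift family of rank $m$* is a nonempty closed convex set $\mathcal A$ of probability measures on $\mathcal W$ whose linear span has dimension $m<\infty$.

Such a set is compact. Examples include the mixtures of finitely many arbitrary environments, and the laws obtained by varying the distribution of a finitely-valued latent confounder. Convexity loses no generality, since taking mixtures changes neither worst-case risks nor the invariances below.

### 2.2 Causal Trees

**Definition 2.2 (Causal Tree).** A *causal tree* is a finite rooted tree in which every internal node has at least two children and is marked *stable* or *shifting*. The leaves $\ell$ carry the cells $B_\ell$ of a measurable partition of $\mathcal W$, together with laws $\nu_\ell$ concentrated on these cells. Put $\mathcal A_\ell=\{\nu_\ell\}$. For a node $u$ with children $1,\dots,d$, put
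$$
\mathcal A_u=\Big\{\sum_{i=1}^d s_i a_i:\ a_i\in\mathcal A_i\Big\}.
$$
If $u$ is stable, $s$ is a fixed, strictly positive probability vector. If $u$ is shifting, $s$ ranges over all probability vectors. The family at the root is a *tree family*.

A draw walks from the root to a leaf. The environment cannot affect a stable step, and it can replace a shifting step by any mechanism that depends on the past. Event trees as causal models go back to Shafer [17].

For discrete variables, the three structures of [2, 19] give tree families once each shifting mechanism may depend freely on its predecessors. With shifting variables underlined, the anti-causal, confounded-descendant and confounded-outcome orders are
$$
(\underline Y,X_z^\perp,\underline{X_z}),\qquad(\underline{X_z^\perp},Y,\underline{X_z}),\qquad(X_z^\perp,\underline Y,\underline{X_z}).
$$

A tree is *reduced* if adjacent internal nodes have different types and no stable node has two leaf children. Merging nodes reduces any tree without changing its family.

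## 3 Problem Formulation

### 3.1 Motivation

A single task need not reveal anything about the shifts. If the label is measured perfectly, invariance is optimal for every family. We therefore fix the shifting features $W$ and ask when invariance is a sound principle for all prediction problems built on them.

### 3.2 Problem Setup

The learner observes $X=(W,V)$, where $V$ is a measurement produced by a fixed kernel $Q$. The label $Y$ takes $L\ge2$ values.

**Definition 3.1 (Tasks).** A *task* over $\mathcal A$ has one of two forms.

- **Causal:** the environments are $e=a\in\mathcal A$, with law $a(dw)\,Q(dv,y\mid w)$.
- **Anti-causal:** the environments are $e=(a_y)_y\in\mathcal A^L$, with law $p_y\,a_y(dw)\,Q(dv\mid w,y)$ for a fixed positive prior $p$.

In an anti-causal task the environment controls the association between $W$ and the label, as it controls color in Colored MNIST [1].

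A *representation* $Z$ is the output of a Markov kernel applied to $X$. A *classifier* is a label-valued representation. We write $R_e(f)$ for its error and $R^*=\inf_f\sup_eR_e(f)$. A classifier that attains $R^*$ is *minimax*.

**Definition 3.2 (Invariances).** Across all environments, a representation may satisfy:

- $\mathcal I_1$ (separation): the law of $Z$ given $Y$ is the same;
- $\mathcal I_2$ (sufficiency): one version of the law of $Y$ given $Z$ is valid;
- $\mathcal I_3$ (independence): the law of $Z$ is the same.

**Definition 3.3 (Achievability).** Invariance is *achievable* on a task, for a given loss, if for every $\epsilon>0$ some representation satisfies at least one of $\mathcal I_1,\mathcal I_2,\mathcal I_3$ and admits a predictor whose worst-case risk is within $\epsilon$ of the minimax risk.

This follows [2], with exact independence in place of a kernel penalty. The choice of invariance may depend on the task. On causal tasks $Z=X$ satisfies $\mathcal I_2$ trivially, so there we study equality of the errors $R_e$, as in [11].

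## 4 Erasure Framework

One small class of tasks detects every failure of causal structure.

**Definition 4.1 (Erasure Task).** Let $r:\mathcal W\to[0,1]$ be measurable. The label is a fair bit. The measurement is $V=Y$ with probability $r(W)$, and $V=\,?$ otherwise. The anti-causal version has environments $(a_0,a_1)\in\mathcal A^2$. The causal version keeps only those with $a_0=a_1$.

**Definition 4.2 (Invariance Deficit).** Put $\rho(r)=\min_{a\in\mathcal A}a(r)$ and
$$
\Gamma(\mathcal A)=\sup_{0\le r\le1}\ \inf_{|g|\le r}\ \max_{a\in\mathcal A}|a(g)-\rho(r)|.
$$

**Lemma 1 (Erasure Risk).** Both versions of the erasure task have $R^*=(1-\rho(r))/2$. For the causal versions,
$$
\Gamma(\mathcal A)=2\sup_r\inf_f\max_{a\in\mathcal A}|R_a(f)-R^*|.
$$

Thus $\Gamma$ is small exactly when every causal erasure task has a nearly minimax classifier with nearly constant error. The next lemma lets us treat the three invariances together.

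**Lemma 2 (Common Posterior).** In a binary anti-causal task, suppose $Z$ satisfies one of $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Then one function $\eta$ satisfies $P_e(Y=1\mid Z)=\eta(Z)$ for all $e$, and the law of $(\eta(Z),Y)$ does not depend on $e$.

## 5 Structure-agnostic Tree Recovery

Let $a^1,\dots,a^m$ be training laws of $W$, and let $U$ be their span. Let $\hat{\mathcal A}$ be the set of all probability measures in $U$. Define the *likelihood vector*
$$
\Lambda=\Big(\frac{da^j}{d\mu}\Big)_{j\le m},\qquad \mu=\frac1m\sum_j a^j. \tag{1}
$$

**Algorithm 1.**

1. If the law of $\Lambda$ under $\mu$ is not supported on at most $2m-1$ points, reject. Otherwise let $F$ be the set of level sets of $\Lambda$ with positive mass. Give each the leaf law $\mu(\cdot\mid\text{cell})$, and view $U$ as a subspace of $\mathbb R^F$ through the cell masses.
2. While $|F|>1$:
   - If two coordinates $i,j$ are proportional on $U$, join them under a stable node with that ratio.
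   - Otherwise, if $\delta_i-\delta_j\in U$ for some $i\ne j$, join them under a shifting node.
   - If neither move applies, reject.
   - After a join, merge $i$ and $j$ in $F$, and replace $U$ by its image under adding these two coordinates.
3. Reduce the tree and return it.

Each join removes a last mechanism of the generating process. After Step 1, the number of arithmetic operations is polynomial in $m$. No coordinates on $\mathcal W$ are used, so an unknown bimeasurable mixing of the features has no effect.

## 6 Theoretical Guarantees

Throughout, $\mathcal A$ is a shift family and hence has finite rank. Proofs are in Appendix C.

**Theorem 6.1 (Characterization).** For the 0–1 loss, the following are equivalent.

- **(a)** $\mathcal A$ is a tree family.
- **(b)** Every task, causal or anti-causal and with any number of classes, has a minimax classifier whose error is the same in all environments.
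- **(c)** Every binary anti-causal task has a minimax classifier that satisfies $\mathcal I_1$, $\mathcal I_2$ and $\mathcal I_3$.
- **(d)** Invariance is achievable on every anti-causal erasure task.
- **(e)** $\Gamma(\mathcal A)=0$.

The main content is that each of (b)–(e) implies (a). None of them mentions an order or a factorization of $W$. On finite spaces, a much weaker requirement than optimality already forces a tree.

**Theorem 6.2 (All or Nothing).** Suppose $\mathcal W$ is finite and $\mathcal A$ is not a tree family. Then some anti-causal erasure task has $R^*<1/2$, while every representation satisfying $\mathcal I_1$, $\mathcal I_2$ or $\mathcal I_3$ is independent of $Y$ in every environment.

So, on a finite space, if invariant learning beats chance on every anti-causal erasure task where robust prediction does, it is exactly optimal on every binary anti-causal task.

**Theorem 6.3 (Stability).** For every $m$ and $\delta>0$ there is an $\epsilon>0$ with the following property. On any measurable space, every shift family of rank at most $m$ with $\Gamma\le\epsilon$ is within $\delta$ of a tree family. Conversely, a shift family within $\delta$ of a tree family has $\Gamma\le2\delta$.

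The tree can also be read from the training laws.

**Theorem 6.4 (Structure Identification).**

1. A tree family has exactly one reduced tree, up to null sets and the order of siblings.
2. A tree family with span $U$ must equal $\hat{\mathcal A}$.
3. Algorithm 1 accepts if and only if $\hat{\mathcal A}$ is a tree family, and it then returns the reduced tree.
4. Algorithm 1 accepts if and only if, on every causal task, minimizing the error subject to equal error on $a^1,\dots,a^m$ yields a minimax classifier over all of $\hat{\mathcal A}$.

The choice of loss matters.

**Theorem 6.5 (Log Loss).** Invariance is achievable for the log loss on every binary anti-causal task if and only if $\mathcal A$ is a single law.

Finally, for separation the converse also applies to a given label with arbitrary joint laws. The class-conditional laws need not vary independently, and the prior may shift. The *recall* of a class is the probability of predicting it when it is the true label.

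**Corollary 1 (Fixed Label).** Let $P_1,\dots,P_m$ be laws of $(W,Y)$, with $Y$ binary and both classes of positive probability in each. Assume that the two pooled class-conditional laws have the same null sets. Suppose that, for every added binary measurement $V\sim Q(\cdot\mid W,Y)$ and every classifier $f$, some classifier satisfying $\mathcal I_1$ matches or exceeds the worst-case recall of $f$ on both classes. Then, for each $y$, the convex hull of the laws $P_e(W\in\cdot\mid Y=y)$ is a tree family.

## 7 Examples

**Budget constraints.** The second dose family of Section 1 has extreme points $a=(0,\frac12,\frac12)$ and $a'=(\frac13,0,\frac23)$. The signed combination $4a-3a'=(-1,2,0)$ has total mass one and never produces a conclusive scan. The law in Lemma 2 extends linearly to this combination, which forces every invariant representation to be independent of $Y$ (see Appendix C.3). This family contains every probability vector in its span, so the failure does not come from a bound on the size of the shifts.

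**Gaussian environments.** In a tree family, the likelihood ratio of two members takes finitely many values. Hence no finite-rank family containing two distinct nondegenerate Gaussians satisfies the conditions of Theorem 6.1.

**Causal graphs.** Shifts in a DAG need not form a causal tree. The exact condition does not depend on the positive stable mechanisms.

**Proposition 1 (DAG Shifts).** Let $W$ follow a DAG in which each variable takes finitely many values, and at least two. Let the mechanisms of the nodes in a set $M$ vary freely given their parents. Let all other mechanisms be fixed and strictly positive. Write $O_j=\mathrm{Pa}(j)\setminus M$. The convex hull of the resulting laws is a tree family if and only if:

1. the sets $O_j$, $j\in M$, are totally ordered by inclusion; and
2. $O_i\subseteq O_j$ whenever $i,j\in M$ and $i\to j$.

## 8 Conclusion

For finite-rank shifts and the 0–1 loss, optimality of invariance on all tasks is equivalent to the existence of a causal tree. The tree is determined by the span of the environments, and near-optimality forces an approximate tree. This gives a precise sense in which achievability identifies causal structure without a list of candidate graphs. It also marks the limit of the principle: for every other finite-rank family, enforcing invariance has a positive cost on some task.

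# Appendix

## A Related Work

**Minimax Invariant Prediction.** Rojas-Carulla et al. [16] prove optimality of an invariant conditional over all distributions that share it. Subbaswamy et al. [18], Liu et al. [13] and Kühne et al. [12] give sufficient conditions within a causal graph, and [12, 13] give examples where natural stable predictors are suboptimal. Our forward implication equalizes performance by randomization, an idea used by Hardt et al. [9] for equalized odds.

**Causal Structure from Robustness.** Invariant causal prediction [14] recovers causes within an assumed structural model. Richens and Everitt [15] assume a causal Bayesian network and recover it from optimal policies under interventions. Wang and Veitch [19] derive three graph types from assumptions on a latent confounder, and [2] selects among them.

**Trees and Linear Constraints.** Tree families are special rectangular sets of priors in the sense of Epstein and Schneider [7], where the filtration is given in advance. Our combinatorial tool is the read-once theorem of [8, 10]. Duffin's description of series-parallel networks by consistent current directions [5] is a close relative of Proposition 2 below. The uniqueness argument and the merging procedure adapt the decomposition of cographs [4]. Zhang et al. [20] relate exact tests to the linear span of a null hypothesis, and the same linear obstruction appears in Theorem 6.2.

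**Research Gap.** The causal results above begin with a causal model. We know of no earlier result that derives its existence from the optimality of invariance over an unstructured family of distributions.

## B Mathematical Preliminaries

Let $\mathcal S$ be a nonempty collection of nonempty subsets of a finite set $F$, none containing another. Its *blocker* $\mathcal T$ consists of the minimal sets that meet every member of $\mathcal S$. The following facts are standard [6].

- **(B1)** If $i\in T\in\mathcal T$, then $S\cap T=\{i\}$ for some $S\in\mathcal S$. This follows from minimality of $T$.
- **(B2)** If $i\in S\in\mathcal S$, then $S\cap T=\{i\}$ for some $T\in\mathcal T$. Indeed, $(F\setminus S)\cup\{i\}$ meets every member of $\mathcal S$.
- **(B3)** A set that meets every member of $\mathcal T$ contains a member of $\mathcal S$. Otherwise its complement would contain a member of $\mathcal T$.

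A *read-once formula* is an AND/OR formula in which each variable occurs once. Its *minterms* are the minimal sets of variables that make it true. A minterm of an OR gate is a minterm of one input. A minterm of an AND gate is a union of one minterm from each input. We may assume that every gate has at least two inputs.

**Theorem B.1 (Gurvich [8]; Karchmer et al. [10]).** Suppose $\mathcal S$ covers $F$, and $|S\cap T|=1$ for all $S\in\mathcal S$ and $T\in\mathcal T$. Then $\mathcal S$ is the set of minterms of a read-once formula on $F$.

**Lemma 3 (Formulas Give Trees).** Let $\mathcal S$ be the minterms of a read-once formula on $F$. Let $q\in(0,\infty)^F$ satisfy $\sum_{i\in S}q_i=1$ for all $S\in\mathcal S$. Then $\mathrm{conv}\{q1_S:S\in\mathcal S\}$ is a tree family with singleton cells.

*Proof.* Fix a gate $u$. One set of variables outside $u$ completes every minterm of $u$ to a minterm of the whole formula. Hence all minterms of $u$ have the same weight $\sigma(u)$. For a variable $i$, put $\sigma(i)=q_i$.

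Make each OR gate a shifting node. Make each AND gate $u$ a stable node that gives its input $u'$ probability $\sigma(u')/\sigma(u)$. By induction, $\mathcal A_u$ is the convex hull of the vectors $q1_S/\sigma(u)$ over the minterms $S$ of $u$. ∎

**Lemma 4 (Tree Properties).** Let $\mathcal A$ be a tree family of rank $m$.

1. The leaves fall into at most $2m-1$ classes, within each of which the functions $a\mapsto a(B_\ell)$ are proportional.
2. $\mathcal A$ contains every probability measure in its span.
3. Two leaves have positive mass under a common extreme point of $\mathcal A$ if and only if their lowest common ancestor is stable.
4. For every bounded measurable $r\ge0$, there is a $g$ with $0\le g\le r$ and $a(g)=\rho(r)$ for all $a\in\mathcal A$.

*Proof.* Distinct children occupy disjoint regions. We use this in each part.

*Part 1.* Ranks add at shifting nodes, and affine dimensions add at stable nodes. So $m-1=\sum_u(d_u-1)$, where the sum is over shifting nodes and $d_u\ge2$ counts children. At most $2(m-1)$ edges therefore leave shifting nodes. Leaves with the same last such edge on their path from the root have proportional masses. So do the leaves with no such edge.

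*Part 2.* Use induction. An element of the span at $u$ is a sum of elements of the children's spans. If $u$ is stable, their masses are in the prescribed ratios. If the element is a probability measure, each summand is nonnegative, so it is a nonnegative multiple of a member of the child's family.

*Part 3.* At a shifting node, the extreme points are those of the children. At a stable node, they combine one extreme point from each child. The claim follows by induction.

*Part 4.* At a leaf take $g=r$. Suppose $g_i$ has been constructed on child $i$, with constant mean $\rho_i=\min_{a\in\mathcal A_i}a(r)$. At a stable node, use $g_i$ on the region of child $i$. At a shifting node, use $g_i\cdot\min_j\rho_j/\rho_i$, with $0/0=0$. ∎

## C Proofs

### C.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Copying $V$ and guessing on $?$ has error $\frac14(2-a_0(r)-a_1(r))\le\frac12(1-\rho(r))$. If $a_0=a_1$ minimizes $a(r)$, this rule is Bayes and equality holds. This gives $R^*$ in both versions.

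Let $f(w,v)$ be the probability that a classifier outputs 1, and put
$$
g_f(w)=r(w)\,[f(w,1)-f(w,0)].
$$
When $a_0=a_1=a$, the terms containing $f(w,?)$ cancel, and $R_a(f)=\frac12(1-a(g_f))$. The functions $g_f$ are exactly the measurable $g$ with $|g|\le r$. ∎

*Lemma 2.* Let $\kappa_y(a)$ be the law of $Z$ given $Y=y$ when $a_y=a$. Under $\mathcal I_1$, both maps $\kappa_y$ are constant. Under $\mathcal I_3$, the sum $p_0\kappa_0(a_0)+p_1\kappa_1(a_1)$ is constant. Since $a_0$ and $a_1$ vary independently, both maps are again constant. In these two cases the whole law of $(Z,Y)$ is fixed.

Under $\mathcal I_2$, the common posterior $\eta$ satisfies
$$
p_1(1-\eta)\,\kappa_1(a_1)=p_0\,\eta\,\kappa_0(a_0)\qquad\text{for all }a_0,a_1.
$$
So the restriction of $\kappa_1(a_1)$ to $\{\eta<1\}$ does not depend on $a_1$. The remaining mass lies on $\{\eta=1\}$. Hence the law of $\eta(Z)$ given $Y=1$ is constant. The case $Y=0$ is symmetric. ∎

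### C.2 The Support Criterion

**Proposition 2.** Let $F$ be finite. Let $K\subseteq\Delta(F)$ be compact and convex, and let it contain a strictly positive vector. Then $K$ is a tree family with singleton cells if and only if the following holds.

> **(S)** Whenever $a(T)>0$ for all $a\in K$, some $b\in\mathbb R^F$ vanishing outside $T$ satisfies $a(b)=1$ for all $a\in K$.

*Proof.* A tree family satisfies (S) by Lemma 4(4), applied to $r=1_T$ and rescaled.

Now assume (S). Let $\mathcal S$ be the inclusion-minimal supports of members of $K$, and let $\mathcal T$ be its blocker. Put $q_i=\max_{a\in K}a_i>0$.

**Step 1: One linear identity for each $T\in\mathcal T$.** Every $T\in\mathcal T$ meets every support, so (S) provides a vector $b$. Fix $i\in T$. By (B1), some $a\in K$ has a support that meets $T$ only in $i$. Then $a_ib_i=1$, so $b_i>0$.

This holds for every $i\in T$, so $b\ge0$. It follows that $a'_ib_i\le1$ for every $a'\in K$, with equality at the member just chosen. Thus $b_i=1/q_i$, and
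$$
\sum_{i\in T}\frac{a_i}{q_i}=1\qquad\text{for all }a\in K,\ T\in\mathcal T. \tag{2}
$$

**Step 2: Minimal supports.** Let $a\in K$ have support $S\in\mathcal S$. For each $i\in S$, apply (2) to the set $T$ from (B2). This gives $a_i=q_i$. So $q1_S\in K$, and substituting it into (2) gives
$$
|S\cap T|=1\qquad\text{for all }S\in\mathcal S,\ T\in\mathcal T. \tag{3}
$$

**Step 3: These laws generate $K$.** Fix $a\in K$. Choose $t_S\ge0$ so that $a'=a-\sum_St_S\,q1_S$ is nonnegative and $t=\sum_St_S$ is maximal. The total mass of $a'$ is $1-t$, so $t\le1$.

By (2) and (3), $\sum_{i\in T}a'_i/q_i=1-t$ for every $T\in\mathcal T$. If $t<1$, the support of $a'$ meets every $T$. By (B3) it then contains some $S\in\mathcal S$, and $t_S$ can be increased. This is a contradiction. Hence $t=1$ and $a'=0$, so $K=\mathrm{conv}\{q1_S:S\in\mathcal S\}$.

**Step 4: The tree.** Since $K$ contains a positive vector, $\mathcal S$ covers $F$. By (3) and Theorem B.1, $\mathcal S$ is the set of minterms of a read-once formula. Lemma 3 completes the proof. ∎

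### C.3 Proof of Theorem 6.2 (All or Nothing)

Discard the points that are null under every member of $\mathcal A$. By Proposition 2, (S) fails for some $T$. Thus $\rho(1_T)>0$, and the linear equations $a(b)=1$, $a\in\mathcal A$, have no solution $b\in\mathbb R^T$.

By linear duality, there are $a^j\in\mathcal A$ and reals $\theta_j$ with $\sum_j\theta_j=1$ such that $\bar a=\sum_j\theta_ja^j$ vanishes at every point of $T$.

Take $r=1_T$. Lemma 1 gives $R^*<1/2$. Let $Z$ satisfy one of the invariances, and let $N(\cdot\mid w,v)$ be the kernel from $X$ to $\eta(Z)$. The law of $\eta(Z)$ given $Y=y$ is linear in $a_y$, and it is constant on $\mathcal A$ by Lemma 2. We may therefore evaluate it at $\bar a$, which gives
$$
\sum_{w\notin T}\bar a_w\,N(\cdot\mid w,?).
$$
This does not depend on $y$, so $\eta(Z)$ is independent of $Y$. Since $\eta(Z)=P_e(Y=1\mid\eta(Z))$, we get $\eta(Z)=1/2$ almost surely. Hence $Z$ is independent of $Y$ in every environment. ∎

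### C.4 Proof of Theorem 6.3 (Stability)

We prove a statement that also covers the exact case.

**Proposition 3.** Let $\mathcal A_n$ be shift families of rank $m$, on arbitrary measurable spaces, with $\Gamma(\mathcal A_n)\to0$. Along a subsequence, there are tree families whose distance to $\mathcal A_n$ tends to zero. Moreover, a shift family with $\Gamma=0$ is a tree family.

*Proof.* **Step 1: A common parameter space.** Choose $a_n^1,\dots,a_n^m\in\mathcal A_n$ that maximize the absolute determinant in some coordinates on the span. By Cramer's rule, each member of $\mathcal A_n$ has the form
$$
a_{n,\theta}=\sum_j\theta_ja_n^j,\qquad |\theta_j|\le1,\quad\sum_j\theta_j=1.
$$
These coefficient vectors form a compact convex set $\Theta_n$ that contains the unit vectors.

Define $\mu_n$ and $\Lambda_n$ by (1). Then $a_{n,\theta}$ has density $\theta\cdot\Lambda_n$. The law $\lambda_n$ of $\Lambda_n$ under $\mu_n$ has mean $\mathbf 1$ and lives on the compact set $\Sigma=\{\xi\ge0:\sum_j\xi_j=m\}$.

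Pass to a subsequence along which $\lambda_n\to\lambda$ weakly and $\Theta_n\to\Theta$ in Hausdorff distance. Let $C$ be the support of $\lambda$. The identities $\int(\theta_n\cdot\xi)^-\,d\lambda_n=0$ for $\theta_n\in\Theta_n$ pass to the limit. So $\theta\cdot\xi\ge0$ for all $\theta\in\Theta$ and $\xi\in C$.

**Step 2: Finite submodels.** Call a finite set $F\subseteq C$ *balanced* if $\mathbf 1=\sum_{\xi\in F}t_\xi\,\xi$ with every $t_\xi>0$. We claim that every finite subset of $C$ lies in a balanced set.

The mean $\mathbf 1$ lies in the relative interior of $\mathrm{conv}\,C$, since otherwise a proper supporting hyperplane would carry all of $\lambda$. So each $\xi\in C$ has positive weight in some finite convex representation of $\mathbf 1$. Averaging such representations proves the claim.

For a balanced set $F$, define
$$
K_F=\big\{(t_\xi\,\theta\cdot\xi)_{\xi\in F}:\theta\in\Theta\big\}\subseteq\Delta(F).
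$$
This set is compact and convex. Taking $\theta=\mathbf 1/m$ shows that it contains the positive vector $t$.

**Step 3: $K_F$ satisfies (S).** Let $T\subseteq F$ have positive mass under all of $K_F$. Then
$$
\beta:=\min_{\theta\in\Theta}\sum_{\xi\in T}\theta\cdot\xi>0.
$$
For small $h>0$, the open $\ell^1$ balls $N_\xi$ of radius $h$ around the points $\xi\in T$ are disjoint. Put $\tau=\frac12\min_{\xi\in T}\lambda(N_\xi)>0$. By weak convergence, for large $n$ the function
$$
r_n=\tau\sum_{\xi\in T}\frac{1\{\Lambda_n\in N_\xi\}}{\lambda_n(N_\xi)}
$$
takes values in $[0,1]$. Choose $|g_n|\le r_n$ with $\max_{a\in\mathcal A_n}|a(g_n)-\rho(r_n)|\to0$, where $\rho$ refers to $\mathcal A_n$. Set
$$
b_{n,\xi}=\frac1\tau\int_{\{\Lambda_n\in N_\xi\}}g_n\,d\mu_n\in[-1,1].
$$
On $\{\Lambda_n\in N_\xi\}$ we have $|\theta\cdot\Lambda_n-\theta\cdot\xi|\le h$. Hence, for $\theta\in\Theta_n$,
$$
\Big|\frac{a_{n,\theta}(g_n)}{\tau}-\sum_{\xi\in T}b_{n,\xi}\,\theta\cdot\xi\Big|\le|T|h,\qquad
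\Big|\frac{a_{n,\theta}(r_n)}{\tau}-\sum_{\xi\in T}\theta\cdot\xi\Big|\le|T|h.
$$
Let $n\to\infty$ and then $h\to0$, taking convergent subsequences in $[-1,1]^T$. We obtain $b$ with $\sum_{\xi\in T}b_\xi\,\theta\cdot\xi=\beta$ for all $\theta\in\Theta$. The vector with entries $b_\xi/(\beta t_\xi)$ verifies (S). By Proposition 2, $K_F$ is a tree family with singleton cells.

**Step 4: $C$ is finite.** Distinct points of $\Sigma$ are not proportional, and $\Theta$ contains the unit vectors. So no two coordinates of $K_F$ are proportional. Since $K_F$ has rank at most $m$, Lemma 4(1) gives $|F|\le2m-1$. By Step 2, $|C|\le2m-1$. We may now take $F=C$ and $t_\xi=\lambda(\{\xi\})$.

**Step 5: Returning to the original spaces.** Partition $\Sigma$ into cells $D_\xi$ according to the nearest point of $C$ in $\ell^1$. Then $\lambda_n(D_\xi)\to t_\xi$. In the tree for $K_C$, give leaf $\xi$ the cell $\{\Lambda_n\in D_\xi\}$ and the law of $\mu_n$ conditioned on that cell.

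The member of this tree family indexed by $\theta\in\Theta$ has $\mu_n$-density $t_\xi(\theta\cdot\xi)/\lambda_n(D_\xi)$ on cell $\xi$. For $\theta'\in\Theta_n$, its $L^1$ distance to $a_{n,\theta'}$ is at most
$$
m\|\theta-\theta'\|_\infty+\int\mathrm{dist}_1(\cdot,C)\,d\lambda_n+m\sum_{\xi\in C}|t_\xi-\lambda_n(D_\xi)|.
$$
The last two terms tend to zero, and $\Theta_n\to\Theta$. This proves the first assertion.

If $\Gamma(\mathcal A)=0$, use the constant sequence with a fixed basis. Then $\Theta_n=\Theta$ and $\lambda_n=\lambda$, so the bound vanishes at $\theta=\theta'$. Hence $\mathcal A$ equals the tree family. ∎

If the first claim of Theorem 6.3 failed, there would be families of a common rank with $\Gamma\to0$ that stay more than $\delta$ from every tree family. This contradicts Proposition 3.

For the second claim, take $g$ from Lemma 4(4) for the nearby tree family. Both $g$ and $r$ take values in $[0,1]$. Passing to $\mathcal A$ therefore changes $a(g)$ and $\rho(r)$ by at most $\delta$ each. ∎

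### C.5 Proof of Theorem 6.1 (Characterization)

**Step 1: The converse implications.** Clearly (c) implies (d). By Lemma 1, (b) implies (e). By Proposition 3, (e) implies (a).

Assume (d). Fix $r$ and $\epsilon$, and take the representation from Definition 3.3. By Lemma 2, the classifier $1\{\eta(Z)>1/2\}$ is the best classifier based on $Z$ in every environment, and its error is constant. This constant lies in $[R^*,R^*+\epsilon]$. Lemma 1 now gives (e).

It remains to prove that (a) implies (b) and (c).

**Step 2: Causal tasks.** Changing $a$ reweights the law by a function of $W$, so all environments share a Bayes classifier. Let $1/L+r(w)$ be its accuracy given $W=w$. Then $r\ge0$ outside a null set.

Take $g$ from Lemma 4(4). Use the Bayes classifier with probability $g(W)/r(W)$, where $0/0=0$, and guess uniformly otherwise. The accuracy is $1/L+\rho(r)$ in every environment. This is the Bayes accuracy of an environment that minimizes $a(r)$, so the classifier is minimax.

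**Step 3: Recall sets for anti-causal tasks.** For a node $u$, let $G_u$ be the set of $x\in[0,1]^L$ such that some classifier has recall at least $x_y$ on each class $y$, for every $a_y\in\mathcal A_u$. Define $H_u$ in the same way, with recall exactly $x_y$.

Both sets contain the probability simplex, by classifiers that ignore $X$. The set $H_u$ is convex. It is also compact, because all the laws have a common dominating probability measure and the classifiers form a weak-* compact set. We claim that
$$
x\in G_u\ \text{ and }\ \sum_yx_y\ge1\quad\Longrightarrow\quad x\in H_u. \tag{4}
$$
We argue by induction. At a shifting node, $G_u\subseteq\bigcap_iG_i$ and $\bigcap_iH_i\subseteq H_u$, so (4) is inherited from the children.

At a leaf or a stable node, convex separation reduces (4) to the following: for each $\omega\in\mathbb R^L$, some $x'\in H_u$ has $\omega\cdot x'\ge\omega\cdot x$. If every $\omega_y$ is negative, take the unit vector at the largest one. This works because $\sum_yx_y\ge1$.

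Otherwise let $J=\{y:\omega_y\ge0\}$. It suffices to find $x'\in H_u$ that is at least $x$ on $J$ and zero outside $J$.

- At a leaf, take a classifier witnessing $x\in G_u$, and replace its predictions outside $J$ by a fixed label in $J$.
- At a stable node, the children's laws are chosen independently, so $x\le\sum_is_ix^i$ with $x^i\in G_i$. Set the coordinates of $x^i$ outside $J$ to zero. If the remaining sum is at least one, the result lies in $H_i$ by induction. If it is less than one, raise a coordinate in $J$ until the vector lies in the simplex. The $s$-weighted sum of the modified vectors is the required $x'\in H_u$.

**Step 4: Optimality.** For any classifier $f$, let $x$ be its vector of worst-case recalls. The laws $a_y$ vary independently, so $\sup_eR_e(f)=1-p\cdot x$.

Either $x\in H_{\rm root}$ by (4), or $x$ lies below a point of the simplex, which belongs to $H_{\rm root}$. A maximizer of $p\cdot x$ over $H_{\rm root}$ therefore gives a minimax classifier with constant recalls. Together with Step 2, this proves (b).

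For $L=2$, the two recalls fix the joint law of the prediction and the label. All three invariances follow, which proves (c). ∎

### C.6 Proof of Theorem 6.4 (Structure Identification)

**Part 1.** Take two distinct leaves of a reduced tree. Either their lowest common ancestor is shifting, or one of them lies below a shifting child of that ancestor. In both cases some member of the family gives one leaf zero mass and the other positive mass. Their masses are therefore not proportional.

For any spanning members, the likelihood vector (1) is constant on each cell, and it now follows that it differs between cells. So the cells are its level sets, and the leaf laws are determined.

Join two leaves if some extreme point gives both positive mass. This graph depends only on the family. By Lemma 4(3), a shifting root makes the graph disconnected, and its children correspond to the components. A stable root makes the graph connected, and its children correspond to the components of the complement. Recursion determines the tree. The stable probabilities are ratios of masses.

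**Part 2** is Lemma 4(2).

**Part 3.** By Lemma 4(1), a rejection in Step 1 of the algorithm is correct. Otherwise, by the proof of Part 1, $\hat{\mathcal A}$ is a tree family exactly when $K=U\cap\Delta(F)$ is a tree family with singleton cells.

Let $K'$ be the corresponding set after a join. We recover $K$ from $K'$ by splitting the merged cell. The split is in a fixed positive ratio for a stable join, and in an arbitrary ratio for a shifting join. So a tree for $K'$ extends to a tree for $K$, and any output is correct.

Conversely, suppose $K$ is a tree family. We check that (S) passes to $K'$. Given $T'$, take the vector $b$ for its preimage.

- For a stable join, replace $b_i,b_j$ by their weighted average.
- For a shifting join, $b_i=b_j$ already. Indeed, $x(b)=x(F)$ for all $x\in U$, and $\delta_i-\delta_j\in U$.

By Proposition 2, $K'$ is a tree family with singleton cells. Finally, a deepest internal node has two leaf children, so a join is available whenever $|F|>1$. The algorithm therefore does not reject.

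**Part 4.** The error is affine in $a$. So equal error on the training laws is the same as equal error on $\hat{\mathcal A}$. If the algorithm accepts, apply Theorem 6.1(b). If it rejects, then $\Gamma(\hat{\mathcal A})>0$, and Lemma 1 gives a causal task with no minimax classifier of constant error. ∎

### C.7 Proof of Theorem 6.5 (Log Loss)

For a single law, $Z=X$ is invariant. Assume now that invariance is achievable for the log loss on all binary anti-causal tasks. We write $\mathrm H$ for entropy.

**Step 1: The family is a tree.** On an erasure task, the minimax log loss is $(1-\rho(r))\log2$. This equals $\mathrm H(Y\mid X)$ in an environment where $a_0=a_1$ minimizes $a(r)$.

Achievability gives an invariant $Z$ with $\mathrm H(Y\mid Z)\le \mathrm H(Y\mid X)+\epsilon$ in that environment. By Pinsker's inequality,
$$
\mathbb E\,|P(Y=1\mid X)-\eta(Z)|\le\sqrt{\epsilon/2}.
$$
Thresholding $\eta$ thus has error at most $R^*+\sqrt{2\epsilon}$ there. By Lemma 2, it has the same error everywhere. So Theorem 6.1(d) holds, and $\mathcal A$ is a tree family.

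**Step 2: A shifting node is costly.** Suppose $\mathcal A$ is not a single law. Choose a shifting node $u$ with no shifting ancestor. Its region $B$ has a constant mass $\gamma>0$. Let $B_1$ be the region of one child, and put $B_0=B\setminus B_1$.

Take a fair label. Outside $B$, let $V=Y$. On $B_y$, let $V=y$ with probability $1/2$ when $Y=y$, and let $V=\,?$ in all other cases.

Consider the predictor that trusts a revealed label and, on $?$ in $B_y$, gives label $y$ probability $1/3$. Given $W\in B$ and $Y$, its expected loss is $\frac12\log3$ or $\log\frac32$. Its worst-case loss is therefore at most $\frac\gamma2\log3$.

Now let $Z$ be invariant. Fix the choices at all nodes other than $u$, identically for both labels. Let $\kappa_y$ be the law of $\eta(Z)$ given $Y=y$ and $W\in B$. The contribution from outside $B$ is fixed, so by Lemma 2 the law $\kappa_y$ does not depend on the choice at $u$.

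Sending both labels into $B_1$ gives $\kappa_1\ge\kappa_0/2$. Sending both to one child in $B_0$ gives $\kappa_0\ge\kappa_1/2$. So the posterior given $\eta(Z)$ and $W\in B$ lies in $[\frac13,\frac23]$, and
$$
\mathrm H(Y\mid Z)=\mathrm H(Y\mid\eta(Z))\ge\gamma\Big(\log3-\frac23\log2\Big)=\frac\gamma2\log3+\frac\gamma6\log\frac{27}{16}.
$$
This contradicts achievability. ∎

### C.8 Proof of Corollary 1 (Fixed Label)

By symmetry take $y=1$, and let $\mathcal A$ be the convex hull in question. Given $r$, let $V=1$ with probability $r(W)$ when $Y=1$, and let $V=0$ otherwise. The classifier $V$ has worst-case recalls $1$ on class 0 and $\rho(r)$ on class 1.

Let $f'$ satisfy $\mathcal I_1$ and match or exceed these recalls. Then $f'(w,0)=0$ almost everywhere under class 0, and hence also under class 1. Its recall on class 1 is $a(g)$, where $g=r\,f'(\cdot,1)$ lies between $0$ and $r$. This recall is constant and at least $\rho(r)$, so it equals $\rho(r)$. Thus $\Gamma(\mathcal A)=0$, and Theorem 6.1 applies. ∎

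### C.9 Proof of Proposition 1 (DAG Shifts)

Let $q(w)>0$ be the product of the fixed mechanisms. Deterministic mechanisms $h_j$ give the law $q1_S$, where
$$
S=\{w:\ w_j=h_j(w_{\mathrm{Pa}(j)})\text{ for all }j\in M\}.
$$
These laws generate the family. They are its extreme points, since dividing by $q$ turns them into 0–1 vectors.

**Sufficiency.** By condition 2 and substitution in topological order, the sets $S$ are exactly those defined by equations $w_j=f_j(w_{O_j})$. By condition 1, we can order $M$ so that $O_{j_1}\subseteq O_{j_2}\subseteq\cdots$.

Take an AND over the values of $w_{O_{j_1}}$, then an OR over $w_{j_1}$, then an AND over $w_{O_{j_2}\setminus O_{j_1}}$, and so on. Finish with an AND over the remaining coordinates. This is a read-once formula whose variables are the states $w$ and whose minterms are the sets $S$. Lemma 3 applies.

**Necessity.** A tree for the family can be refined to have singleton cells. Call two distinct states adjacent if some extreme point gives both positive mass. Equivalently, for each $j\in M$, they agree at $j$ whenever they agree on $\mathrm{Pa}(j)$.

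By Lemma 4(3), the lowest common ancestor of any four states splits them into two nonempty groups, with either all edges or no edges between the groups. So four states cannot induce a path. We exhibit an induced path whenever a condition fails, setting all unlisted coordinates to 0.

If condition 2 fails, take $i\to j$ and $k\in O_i\setminus O_j$. In coordinates $(w_k,w_i,w_j)$, the path is
$$
000,\quad110,\quad001,\quad101.
$$
If only condition 1 fails, take $k\in O_i\setminus O_j$ and $l\in O_j\setminus O_i$. By condition 2, no edge joins $i$ and $j$. In coordinates $(w_k,w_l,w_i,w_j)$, the path is
$$
0000,\quad1100,\quad0010,\quad0111.
$$
In both cases the family is not a tree family. ∎

## D Limitation

The characterization concerns optimality on all tasks. Invariance can still be optimal on a particular task over a family that is not a tree. The forward direction uses randomized classifiers, and for more than two classes it gives constant recalls or error, not full separation.

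Finite rank is essential to our proof, and families of infinite rank remain open. Theorem 6.3 is proved by compactness and gives no explicit rate. We do not know whether its dependence on the rank can be removed. Algorithm 1 uses population laws, and we make no finite-sample claim. The recovered tree describes the causal structure that the shifts reveal, so it does not order consecutive mechanisms of the same type.

## E Applications and Broader Connections

**Similar tests.** A test $\varphi:\mathcal W\to[0,1]$ of a composite null $\mathcal A$ is *similar* if its rejection probability is constant on $\mathcal A$. For a closed convex null of finite rank, every test is bounded above pointwise by a similar test of the same size if and only if the null is a tree family.

To see this, put $r=1-\varphi$. Such a similar test is exactly a function $1-g$ with $0\le g\le r$ and $a(g)=\rho(r)$ for all $a\in\mathcal A$. Lemma 4(4) supplies $g$ for a tree family. Conversely, the existence of $g$ for every $r$ gives $\Gamma(\mathcal A)=0$, and Theorem 6.1 applies.
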